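# The size of the dynamic programming principle in a minimax problem with additive final cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon minimax control problems in $\mathbb R^m$ with additive final cost and bounded, Lipschitz, time dependent data. Aragone, Di Marco and González solved them by adding one variable to the state. We determine how many bits any method must carry backward across an intermediate time, in the worst case, to obtain the optimal cost on a cube with error $\varepsilon$. If the running cost may depend on the control, the order is exactly $\varepsilon^{-(m+1)}$, even when randomization and repeated forward and backward exchanges are allowed. If it does not depend on the control, the order is exactly $\varepsilon^{-3/2}$ for $m=1$, and it is $\varepsilon^{-(m+1)+o(1)}$ for $m\ge2$. Without the final cost, $O(\varepsilon^{-m})$ bits suffice.

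**Key words:** *minimax problem, dynamic programming principle, auxiliary variable, metric entropy, communication complexity*

**AMS Classification:** 49L20, 49K35, 41A46, 68Q17

# 1 Introduction

Many control problems require a compromise between the peak of some quantity and the quality of the final state. Each criterion alone can be treated by dynamic programming in the original state space. For the peak, see Barron–Ishii [8] and the numerical analysis in [11]. Their sum behaves differently. Aragone, Di Marco and González [4] observed that time and state no longer suffice. They added a variable recording the past maximum and characterized the resulting optimal cost by a Hamilton-Jacobi-Bellman equation. Discretizations are studied in [5], and the same device appears in stochastic control [10] and in battery scheduling [13].

An additional dimension is expensive, so one would like to know whether it can be avoided. Jones and Peet showed by discrete time examples that such sums violate the principle of optimality [13, Counterexample 8] and fall outside their generalized Bellman equation [14, Lemma 15]. These examples exclude certain recursions. They do not exclude a system of several equations in the original variables, a compressed representation of the augmented cost, or an iteration of forward and backward solves. We know of no earlier quantitative lower bound for this problem.

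Here, we measure a dynamic programming principle by the number of bits that it transmits from the future to the past. For bounded Lipschitz data and uniform error $\varepsilon$ on a cube, the worst case orders are as follows.

| Criterion | $m=1$ | $m\ge2$ |
|---|---|---|
| maximum alone, or final cost alone | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-m})$ |
| maximum of $f(t,x)$ plus final cost | $\Theta(\varepsilon^{-3/2})$ | $\varepsilon^{-(m+1)+o(1)}$ |
| maximum of $f(t,x,a)$ plus final cost | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-(m+1)})$ |

The first line and the upper bound $\varepsilon^{-(m+1)}$ follow from Lipschitz continuity. Our contribution consists of the three lower bounds and the upper bound $\varepsilon^{-3/2}$. Thus the exponent given by the formulation of [4] is optimal, except for scalar systems whose running cost does not involve the control. For those, exactly half a dimension can be saved.

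Metric entropy has been estimated for Hamilton-Jacobi semigroups in [3, 9], where the Hamiltonian is fixed and there is no auxiliary variable. Our examples use the idea of storing a Boolean matrix in the costs of paths, as in [12]. The exponent $3/2$ has a counterpart in [1]: the distances among $n$ vertices of an unweighted undirected planar graph with $n^2$ vertices require $n^{3/2}$ bits, up to logarithms. That upper bound relies on the symmetry and additivity of length. Ours uses Banach's indicatrix theorem.

In §2 we state the problem and the results. Running costs depending on the control are treated in §3. The remaining cases occupy §4 ($m=1$) and §5 ($m\ge2$).

# 2 The optimization problem

## 2.1 Presentation of the problem

We take the horizon $T=2$. The state satisfies
$$y'(s)=g(s,y(s),\alpha(s)),\qquad y(t)=x\in\mathbb R^m,$$
where $\alpha$ is measurable with values in $A$. The optimal cost and the auxiliary cost of [4] are
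$$u(t,x)=\inf_\alpha\Big[\operatorname*{ess\,sup}_{[t,2]}f(s,y,\alpha)+\Psi(y(2))\Big],$$
$$v(t,x,\rho)=\inf_\alpha\Big[\max\Big\{\rho,\operatorname*{ess\,sup}_{[t,2]}f(s,y,\alpha)\Big\}+\Psi(y(2))\Big].$$
Splitting a control at time $1$ gives
$$u(0,x)=\inf_\alpha v\Big(1,\,y(1),\,\operatorname*{ess\,sup}_{[0,1]}f(s,y,\alpha)\Big).\tag{1}$$

## 2.2 General assumptions

Fix $\Lambda\ge4$. We use the hypotheses of [4], with uniform constants:

- $(H_1)$ $A$ is a compact metric space.
- $(H_2)$ $g,f,\Psi$ are uniformly continuous and bounded by $\Lambda$.
- $(H_3)$ For each control value, they are $\Lambda$-Lipschitz for the distance $|t-\hat t|+\|x-\hat x\|$.

Let $\mathcal P$ be the class of these problems and $\mathcal S$ the subclass in which $f$ does not depend on $a$. The positive constants $c,C$ depend only on $m$ and $\Lambda$.

## 2.3 The size of a dynamic programming principle

The *past* of a problem consists of $A$ and the restrictions of $g,f$ to $t\le1$. Its *future* consists of $A$, their restrictions to $t\ge1$, and $\Psi$. Put $Q=[0,1]^m$.

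For a class $\mathcal C$, let $B_\varepsilon(\mathcal C)$ be the least $B$ with the following property. Each future can be assigned a word of $B$ bits so that, for every problem in $\mathcal C$, the past and this word determine $u(0,\cdot)$ on $Q$ with error at most $\varepsilon$. No regularity or computability is required of the coding or the decoding.

Let $\Omega=[-\Lambda,1+\Lambda]^m\times[-\Lambda,\Lambda]$. Let $E_\varepsilon(\mathcal C)$ be the binary logarithm of the least number of sets of diameter at most $\varepsilon$ in $C(\Omega)$ that cover the functions $v(1,\cdot,\cdot)$ of the class.

By Gronwall's inequality, these functions are uniformly Lipschitz. A bounded, uniformly Lipschitz family on a $d$-dimensional box has entropy $O(\varepsilon^{-d})$ [16]. Together with (1), this gives
$$B_\varepsilon(\mathcal C)\le\lceil E_\varepsilon(\mathcal C)\rceil\le C\varepsilon^{-(m+1)}.\tag{2}$$

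**Note 2.1** *If $\Psi\equiv0$, then $v=\max\{\rho,u\}$. If $f\equiv0$, then $v=\rho^++u$. In either case the bound improves to $C\varepsilon^{-m}$.*

**Theorem 2.1** *For all sufficiently small $\varepsilon$, the following estimates hold, and they also hold with $E_\varepsilon$ in place of $B_\varepsilon$.*

(a) *For every $m\ge1$, $\ c\,\varepsilon^{-(m+1)}\le B_\varepsilon(\mathcal P)\le C\varepsilon^{-(m+1)}$.*

(b) *For $m=1$, $\ c\,\varepsilon^{-3/2}\le B_\varepsilon(\mathcal S)\le C\varepsilon^{-3/2}$.*

(c) *For $m\ge2$, $\ \varepsilon^{-(m+1)}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big)\le B_\varepsilon(\mathcal S)\le C\varepsilon^{-(m+1)}$.*

This follows from (2) and Theorems 3.1, 4.1, 4.2 and 5.1. One consequence is that no fixed finite family of Lipschitz functions of $x$ can stably replace $v$.

**Corollary 2.1** *Suppose that each future in $\mathcal S$ is assigned a function $w:[0,1]^d\to\mathbb R^k$, with $d,k$ fixed and with uniform bounds and Lipschitz constants. Suppose that, for some $L$, any two problems of $\mathcal S$ with the same past satisfy*
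$$\sup_Q|u(0,\cdot)-\hat u(0,\cdot)|\le L\|w-\hat w\|_\infty .$$
*Then $d\ge m+1$.*

**Proof.** Transmitting $w$ with accuracy $\varepsilon/L$ gives $B_\varepsilon(\mathcal S)=O(\varepsilon^{-d})$. Apply (b) or (c), recalling that $d$ is an integer. □

## 2.4 Test problems

It is convenient to construct examples on a long interval $[0,N]$. A *test family* consists of:

- the system $y'=\alpha$, with a compact control set $A\subset[0,1]^m\cap\{\|a\|\le2\}$;
- a $2$-Lipschitz final cost $\Phi$, with $|\Phi|\le4N$ on $[0,2N]^m$;
- $2$-Lipschitz running costs $F_b(t,x)\in[0,N]$ with $F_b(0,\cdot)=0$, indexed by $b\in\{0,1\}^I$ for a finite set $I$.

Let $V_b(x,\rho)$ be the corresponding auxiliary cost at time $0$.

**Lemma 2.1** *Let $\sigma>0$. Suppose that for each $\iota\in I$ there is a point of $[0,N]^{m+1}$ at which $V_b=V_0+\sigma b_\iota$ for all $b$. Then $B_\varepsilon(\mathcal S)\ge|I|$ for $\varepsilon<\sigma/(2N)$.*

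**Proof.** For $t\in[1,2]$ put
$$g=2(t-1)a,\qquad f=\frac{F_b(N(t-1)^2,Nx)}N,\qquad\Psi=\frac{\Phi(Nx)}N,$$
and truncate $\Psi$ at $\pm4$. A change of variables gives $v(1,x,\rho)=V_b(Nx,N\rho)/N$ for $x\in Q$.

For any $\rho\in[0,1]$, attach the past $g=0$, $f=\rho(1-t)$. The resulting problem belongs to $\mathcal S$ and satisfies $u(0,x)=v(1,x,\rho)$. Hence, for $b\ne\hat b$, some common past produces optimal costs that differ by more than $2\varepsilon$ at a point of $Q$. The $2^{|I|}$ futures must therefore receive different words. □

# 3 Running costs depending on the control

Here we allow a more general procedure. One party knows the past and another knows the future. They may use shared randomness and exchange bits in any number of rounds. Finally, the first party must give $u(0,\cdot)$ on $Q$ with uniform error at most $\varepsilon$, with probability at least $2/3$.

We use the disjointness theorem [15, 17]: if two such parties hold subsets $X,Y$ of a finite set $I$, deciding whether $X\cap Y=\emptyset$ with probability $2/3$ requires at least $c|I|$ bits in the worst case.

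**Theorem 3.1** *For small $\varepsilon$, every such procedure for $\mathcal P$ exchanges at least $c\,\varepsilon^{-(m+1)}$ bits in the worst case. This remains true with $A=\{0,1\}$, $g=ae_1$ and one fixed $\Psi$.*

**Proof.** Let $\Psi=-x_1/2$, truncated at $\pm4$. Put $h=1/n$, $\delta=h/8$ and
$$I=\{h,2h,\dots,1-h\}\times(Q\cap h\mathbb Z^m).$$
Given $X,Y\subset I$, define
$$Z=\{(1-s,z):(s,z)\in X\}\cup\{(1+s,z+2se_1):(s,z)\in Y\},$$
$$\varphi=\big(\delta-\tfrac12\operatorname{dist}(\cdot,Z)\big)^+,\qquad F=|t-1|-\varphi,\qquad f=aF,$$
using the distance in $(H_3)$. Where $\varphi>0$ we have $|t-1|>6\delta$. Thus $F\ge0$, the past depends only on $X$, and the future depends only on $Y$.

Suppose that $(s,z)\in X\cap Y$. Start at $z$ and use $\alpha=1$ exactly on $[1-s,1+s]$. Along this trajectory $\varphi$ is $1$-Lipschitz in $t$. So the maximum of $F$ on that interval is attained at its ends and equals $s-\delta$. Consequently
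$$u(0,z)+z_1/2\le-\delta.\tag{3}$$

Conversely, suppose that a control starting from a grid point $z$ has cost $J<-z_1/2-\delta/2$. It is not zero almost everywhere. Let $[t_1,t_2]$ be the smallest interval outside which it vanishes almost everywhere. Put
$$d=\int\alpha\le t_2-t_1,\qquad P_1=(t_1,z),\qquad P_2=(t_2,z+de_1).$$
By continuity, $J\ge\max\{F(P_1),F(P_2)\}-(z_1+d)/2$. It follows that
$$\big(|t_1-1|+|t_2-1|-d\big)+|F(P_1)-F(P_2)|+(\delta-\varphi(P_1))+(\delta-\varphi(P_2))<\delta .$$
All four terms are nonnegative. The last two show that each $P_i$ is within $2\delta$ of $Z$. The first then forces $t_1<1<t_2$.

The nearby points of $Z$ thus come from some $(s,z')\in X$ and $(s',z'')\in Y$, and necessarily $z'=z$. The second term gives $|s-s'|<6\delta$, so $s=s'$. The first gives $|d-2s|<5\delta$, so $\|z''-z\|<7\delta$ and $z''=z$. Hence $X\cap Y\neq\emptyset$.

For disjoint sets we therefore have $u(0,z)+z_1/2\ge-\delta/2$ at every grid point. By (3), any error $\varepsilon<\delta/4$ decides disjointness. Take $n$ of order $1/\varepsilon$. □

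**Remark 3.1** *As in [2], this yields a memory bound. Suppose that an algorithm for $\mathcal P$ switches $P$ times between reading the past and reading the future, keeps $S$ bits at each switch, and writes its answer while on the side of the past. Then $PS\ge c\,\varepsilon^{-(m+1)}$. With $O(\varepsilon^{-m})$ bits of memory, at least order $1/\varepsilon$ sweeps in time are needed.*

# 4 Scalar systems

In this section $m=1$ and $f=f(t,x)$.

## 4.1 The lower bound

The example is a sequence of peaks drifting to the left. A trajectory waits as long as it can and then moves to the far side of the peaks. Its final position reveals which peak made it move.

**Theorem 4.1** *For $m=1$ and small $\varepsilon$, $\ B_\varepsilon(\mathcal S)\ge c\,\varepsilon^{-3/2}$.*

**Proof.** For an integer $R\ge1$ take
$$N=60R^2,\qquad A=[0,1],\qquad\Phi(x)=x/3,\qquad I=\{0,\dots,R-1\}^3 .$$
Extend $b=(b_{kij})$ by zero outside $I$, and let $\beta_{ki}$ be the piecewise linear interpolation of $j\mapsto b_{kij}$. For $0\le k<R$ and $0\le i\le4R$, put $t_i=10R(i+1)$ and
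$$P_{ki}(\xi)=\min\{\xi+\beta_{ki}(\xi)+i,\ 4R-i-\xi\}.\tag{4}$$
The first entry is nondecreasing in $\xi$. Also $P_{ki}\le3R$ everywhere, and $P_{ki}\le0$ for $|\xi|\ge4R$. The functions
$$F_b(t,x)=\max_{k,i}\big(P_{ki}(x-10Rk)-|t-t_i|\big)^+$$
form a test family.

Fix $(k,i,j)\in I$ and use the coordinate $\xi=x-10Rk$. Set
$$r=i+j,\qquad i^*=i+1-b_{kij},\qquad\xi^*=4R-i^*-r\in[j,4R].$$
We claim that
$$V_b(10Rk+j,r)=r+(10Rk+\xi^*)/3.\tag{5}$$

For the upper bound, wait at $j$ until time $t_{i^*}-7R$, move to $\xi^*$ at unit speed, and stay there. Peaks with another first index contribute nothing. The peak $P_{kl}$ matters only when $|t-t_l|\le3R$. If $l<i^*$, the position is then $j$, and $P_{kl}(j)\le j+l+b_{klj}\le r$. If $l\ge i^*$, the position is $\xi^*$, and $P_{kl}(\xi^*)\le4R-l-\xi^*\le r$.

For the lower bound, take any trajectory from $j$ and write $\max\{r,\max F_b\}=r+d$. It suffices to show that $\xi(N)\ge\xi^*-3d$, which is clear if $3d\ge4R$. Otherwise put $l=i^*$ if $d<1$, and $l=i^*+\lfloor d\rfloor+1$ if $d\ge1$. In both cases
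$$l\le i^*+2d\le4R,\qquad j+l+b_{klj}>r+d .$$
Since $\xi(t_l)\ge j$, the first entry of $P_{kl}(\xi(t_l))$ in (4) exceeds $r+d$. The second must then be at most $r+d$. This gives $\xi(N)\ge\xi(t_l)\ge\xi^*-3d$ and proves (5).

Lemma 2.1 applies with $\sigma=1/3$ and yields $B_\varepsilon(\mathcal S)\ge R^3$ for $\varepsilon<1/(360R^2)$. □

## 4.2 Properties of the extreme trajectories

We now consider an arbitrary scalar problem in $\mathcal S$. Let $g_-=\min_ag$ and $g_+=\max_ag$. A *path* is an absolutely continuous function on $[1,2]$ with $g_-(t,y)\le y'\le g_+(t,y)$ almost everywhere. Its *level* is $\max_tf(t,y(t))$.

By the relaxation theorem for Lipschitz differential inclusions [6], every path is a uniform limit of controlled trajectories with the same initial point. So $v(1,\cdot,\cdot)$ may be computed over paths. The paths starting, or ending, at a given point form a compact set. Two paths that meet can be spliced at the meeting time.

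Let $\mu(z)$ be the least level of a path starting at $z$, and $\nu(y)$ the least level of a path ending at $y$. Both are $C$-Lipschitz: write $y'=g_-+\alpha(g_+-g_-)$ with $\alpha\in[0,1]$ and apply Gronwall's inequality. For $r\ge\mu(z)$, let $l^-(z,r)$ and $l^+(z,r)$ be the smallest and largest end points of the paths from $z$ with level at most $r$.

**Lemma 4.1** *We have*
$$v(1,z,\rho)=\inf\big\{\max\{\rho,r,\nu(y)\}+\Psi(y):\ r\ge\mu(z),\ l^-(z,r)\le y\le l^+(z,r)\big\}.\tag{6}$$

**Proof.** A path from $z$ with level $r$ and end point $y$ gives an admissible pair with $\nu(y)\le r$. This proves "$\ge$".

Conversely, let $(r,y)$ be admissible, and take a path of level $\nu(y)$ ending at $y$. If it starts at a point $\le z$, it meets any path from $z$ to $l^-(z,r)$. Otherwise it meets any path from $z$ to $l^+(z,r)$. Splicing gives a path from $z$ to $y$ of level at most $\max\{r,\nu(y)\}$. □

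We study $l^-$, since $l^+$ is treated by reflection. Let $\phi_t$ be the flow of $g_-$, with $\phi_1$ the identity. It is bi-Lipschitz with constant $e^\Lambda$. In the coordinate $\zeta=\phi_t^{-1}(y)$, all paths are nondecreasing and constants are paths. Define
$$F(t,\zeta)=f(t,\phi_t(\zeta)),\qquad M(z)=\max_tF(t,z),$$
$$\chi(z,r)=\phi_2^{-1}(l^-(z,r)),\qquad d(z,r)=\chi(z,r)-z .$$
The function $F$ is $C$-Lipschitz. On the set $r\ge\mu(z)$ we have the following properties.

- **(P1)** *$0\le d\le C$, $d$ is nonincreasing in $r$, and $d=0$ exactly when $r\ge M(z)$.* This follows from the definitions.
- **(P2)** *$M(z)-r\le Cd(z,r)$.* Indeed, some path of level at most $r$ stays in $[z,z+d(z,r)]$.
- **(P3)** *$\chi$ is nondecreasing in $z$.* Otherwise two minimizing paths would cross, and splicing would lower the larger end point.

Let $h=1/n$ and $G=h\mathbb Z\cap[-\Lambda,1+\Lambda]$. A pair $(z,r)$ with $z\in G$ and $\mu(z)\le r<M(z)$ is called *leading* if no smaller $z'\in G$ with $\mu(z')\le r$ has $\chi(z',r)=\chi(z,r)$.

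**Lemma 4.2** *There is a measurable function $D\ge0$ with $\int_{\mathbb R}D\le C$ such that, for every $r$,*
$$\sum_{z:\ (z,r)\text{ leading}}d(z,r)\le D(r).$$

**Proof.** Let $\operatorname{ind}(\zeta,r)$ be the number of solutions $t\in[1,2]$ of $F(t,\zeta)=r$. It is a Borel function, being the increasing limit of the number of half-open dyadic intervals that contain a solution. Banach's theorem [7] states that the integral over $r$ of this counting function equals the total variation of $F(\cdot,\zeta)$. That variation is at most $C$.

Fix $r$ and $\zeta$. Let $z_1<\dots<z_k$ be the points for which $(z_i,r)$ is leading and $z_i\le\zeta<\chi(z_i,r)$. We show that $k\le\operatorname{ind}(\zeta,r)$.

Choose a path $\gamma_i$ of level at most $r$ from $z_i$ to $\chi(z_i,r)$, and a time $t_i$ with $\gamma_i(t_i)=\zeta$. Let $J_i$ be the component of $\{t:F(t,\zeta)\le r\}$ containing $t_i$. We have $2\notin J_i$, since otherwise the path could stay at $\zeta<\chi(z_i,r)$. So the right end of $J_i$ solves $F(t,\zeta)=r$.

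It remains to see that the $J_i$ are distinct. Let $i<j$. Then $\chi(z_i,r)<\chi(z_j,r)$, so by minimality $\gamma_i$ and $\gamma_j$ cannot meet. Hence $\gamma_i<\gamma_j$, and monotonicity gives $t_j<t_i$. If $J_i=J_j$, we could follow $\gamma_j$ until $t_j$, wait at $\zeta$ until $t_i$, and then follow $\gamma_i$. This contradicts the minimality of $\chi(z_j,r)$.

Finally, integrate $k\le\operatorname{ind}(\zeta,r)$ over a fixed bounded interval containing all the intervals $[z,\chi(z,r)]$, $z\in G$. The integral of the right side is the required $D(r)$. □

## 4.3 The upper bound

By (P2), few pairs have a small positive displacement. By Lemma 4.2, few leading pairs have a large one. The two bounds balance at displacement $\sqrt h$.

**Theorem 4.2** *For $m=1$ and small $\varepsilon$, $\ E_\varepsilon(\mathcal S)\le C\varepsilon^{-3/2}$.*

**Proof.** Let $D^+$ be the function given by Lemma 4.2 for the reflected problem. By averaging, choose $\theta\in[0,h)$ so that the levels $r_j=\theta+jh$, $j\in\mathbb Z$, satisfy
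$$\sum_j\big(D(r_j)+D^+(r_j)\big)\le Cn.\tag{7}$$
We record the following data, together with their analogues for the reflected problem:

1. the values of $\nu,\Psi,\phi_2$, rounded to $h\mathbb Z$, on $h\mathbb Z\cap[-C,C]$, with $C$ large enough;
2. for each $z\in G$, the first index $j$ with $r_j\ge\mu(z)$, and the first index $j_M(z)$ with $r_j\ge M(z)$;
3. the pairs $(z,j)$ for which $(z,r_j)$ is leading, with the integers $\Delta(z,j)=\lceil n\,d(z,r_j)\rceil\ge1$.

*Accuracy.* Let $z\in G$ and $r_j\ge\mu(z)$. If $j\ge j_M(z)$, then $\chi(z,r_j)=z$. Otherwise let $z'$ be the smallest grid point with the same value of $\chi(\cdot,r_j)$. Then $d(z',r_j)>0$, so $(z',r_j)$ is leading. By (P3), $z'$ is the largest leading point at this level that does not exceed $z$. Thus the record identifies $z'$, and $\chi(z,r_j)$ is within $h$ of $z'+h\Delta(z',j)$.

The record therefore determines $l^\pm(z,r_j)$ up to $Ch$. Restricting $r$ in (6) to the levels $r_j$ changes the infimum by at most $h$, because the intervals $[l^-,l^+]$ grow with $r$. The expression minimized in (6) is $C$-Lipschitz in $(r,y)$, we have $|r_j-jh|\le h$, and $v$ is $C$-Lipschitz in $z$. So two problems with the same record have functions $v(1,\cdot,\cdot)$ within $Ch$ of each other on $\Omega$.

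*Length.* Items 1 and 2 take $O(n\log n)$ bits. For $\ell=1,2,4,\dots$ up to $Cn$, let $\mathcal L_\ell$ be the set of pairs in item 3 with $\ell/2<\Delta\le\ell$. We have
$$|\mathcal L_\ell|\le k_\ell:=\lceil Cn^2/\ell\rceil .$$
For $\ell\ge2$ this follows from (7). For $\ell=1$ it holds because there are at most $Cn^2$ pairs in all.

By (P2), a pair in $\mathcal L_\ell$ satisfies $1\le j_M(z)-j\le C\ell$. Given item 2, $\mathcal L_\ell$ is thus a subset of a known set with at most $U_\ell:=\lceil Cn\ell\rceil$ elements.

By (P1), $\Delta(z,\cdot)$ is nonincreasing. Once $\mathcal L_\ell$ is known, the values of $\Delta$ on it are therefore determined by the multiset of the pairs $(z,\Delta)$. These pairs also range over at most $U_\ell$ elements.

A set of $U$ elements has $\binom{U+k}k$ multisets of size at most $k$. Moreover, for $1\le a\le b$,
$$\log\binom{a+b}a\le a\log\frac{2eb}a\le Ca^{3/4}b^{1/4}.$$
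Hence the logarithm of the number of possibilities for item 3 is at most
$$2\sum_\ell\log\binom{U_\ell+k_\ell}{k_\ell}\le Cn^{3/2}\sum_\ell\min\Big\{\frac\ell{\sqrt n},\frac{\sqrt n}\ell\Big\}^{1/2}\le Cn^{3/2}.$$
Take $n=\lceil C/\varepsilon\rceil$. □

# 5 Systems of higher dimension

Let $m\ge2$ and, again, $f=f(t,x)$. The saving in §4 arose because minimizing paths that merge have the same end point. A second coordinate lets them merge in the first coordinate while keeping different accumulated costs. We use this at many scales.

## 5.1 The system

Write $x=(\xi,p,x'')$ with $x''\in\mathbb R^{m-2}$, and put $\pi=(p,x'')$. We take $y'=\alpha$ with
$$A=\{(a_1,a_2,0):\ 0\le a_1,a_2\le1,\ a_2\ge2a_1-1\}.$$
Replace time by the coordinate $\eta=t-2\xi-\text{const}$. Along every trajectory $x''$ is constant and
$$\xi,\quad p,\quad p+\eta\quad\text{are nondecreasing.}\tag{8}$$

In the plane $(\xi,\eta)$ we have three *moves*. The control $(a_1,a_2)=(0,0)$ moves up and $(\frac12,0)$ moves right, both with $p$ constant. The control $(1,1)$ moves diagonally down with slope $-1$, and $p$ increases by the amount of the descent.

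A *wall system* is a collection of points of the space $(\xi,\eta,\pi)$, each carrying a number called its *height*. Its *relief* is
$$P\mapsto\sup_{P'}\big(\operatorname{height}(P')-|P-P'|_\infty\big).$$
The *level* of a trajectory is the supremum of the relief along it. A wall described only in the plane is understood to extend over all $\pi$.

## 5.2 A recursive construction

Fix an integer $R\ge2$. Put
$$K_k=(8R)^k,\qquad\lambda_k=2k+8,\qquad L_0=0,\qquad L_{k+1}=R(L_k+5K_{k+1}).$$
By induction, $L_k\le6RK_k$. Let $\Pi=(2\mathbb Z)^{m-1}$, and let $\mathcal W_k$ be the set of words of length $k$ in the alphabet $\{0,\dots,R-1\}^2$.

**Lemma 5.1** *For every $k\ge0$ there are numbers*
$$q_\omega\in[0,18K_k],\qquad r_\omega\in[0,K_k/2],\qquad c_\omega\in[0,4K_k-1]\qquad(\omega\in\mathcal W_k)$$
*with the following property. For each $b:\mathcal W_k\times\Pi\to\{0,1\}$ there is a wall system over $[0,24K_k]\times[0,L_k]$, with heights in $[0,K_k]$, such that* (i) *and* (ii) *hold for all $\omega$ and all $\pi_0=(p_0,x'')\in\Pi$. Here $\beta=b(\omega,\pi_0)$, and all trajectories have last coordinates $x''$.*

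(i) *Some trajectory made of the three moves has level at most $r_\omega$ and the following shape. It comes from $\eta=-\infty$ along $\xi=q_\omega$, with $p=p_0+\beta$. It stays in $\xi\le18K_k$, and its nonvertical moves lie in $0\le\eta\le L_k$. It goes to $\eta=+\infty$ with $p=p_0+\beta+c_\omega$.*

(ii) *Suppose that an arc of trajectory starts on $[q_\omega,24K_k]\times\{0\}$ with $p\ge p_0$, stays in $\eta\ge0$, and ends on $\eta=L_k$. If its level is at most $r'$, where $r'\ge r_\omega$, then at its end*
$$p\ge p_0+\beta+c_\omega-\lambda_k(r'-r_\omega).$$

**Proof.** For $k=0$ take $q_\omega=r_\omega=c_\omega=0$ and the wall
$$[0,24]\times\{0\}\times\{\pi\in\Pi:b(\omega,\pi)=1\},$$
of height $1$. The vertical line in (i) is at distance at least $1$ from it. In (ii), if $\beta=1$, the initial point satisfies $1-(p-p_0)\le r'$. If $\beta=0$, the conclusion follows from (8).

Assume the lemma for $k$. Write
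$$\kappa=K_k,\quad K=K_{k+1},\quad w=24\kappa,\quad H=L_k+5K,$$
$$\theta_i=iH+L_k+2K,\qquad\tau_i=4(R-i)\kappa\le K/2 .$$
*Column $j$* is the set $jw\le\xi<(j+1)w$. The new system has three kinds of walls.

- **Rows.** Row $i$, for $0\le i\le R$, is $[0,17K]\times\{iH\}$, except that row $0$ extends to $\xi=24K$. Row $R$ has height $K$. The other rows have height $\min\{K,2\kappa(i+j)\}$ in column $j$. In particular, all rows have height $K$ where $\xi\ge12K$.
- **Blocks.** Block $(i,j)$, for $0\le i,j<R$, is the system of order $k$ for the bits whose words begin with $(i,j)$. It is translated by $(jw,iH)$, and its heights are raised by $2\kappa(i+j)$. All blocks lie in $\xi\le3K$.
- **Posts.** For $0\le i<R$, the segments $\{12K\}\times[iH,\theta_i+\tau_i]$ and $\{17K\}\times[\theta_i,(i+1)H]$ have height $K$.

For $\omega=(i,j)\bar\omega$ define
$$q_\omega=jw+q_{\bar\omega},\qquad r=r_\omega=2\kappa(i+j)+r_{\bar\omega},\qquad c_\omega=c_{\bar\omega}+\tau_i+2(K-r).$$
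Since $K=8R\kappa$, these numbers and all the heights lie in the required ranges.

*Proof of* (i). The trajectory has three parts.

1. Follow the trajectory of block $(i,j)$ until its final vertical line reaches $\eta=\theta_i+\tau_i+K-r$.
2. Move right to $\xi=13K$. Descend diagonally to $\eta=\theta_i-(K-r)$, which happens before $\xi=16K$. Move right to $\xi=18K$.
3. Move up.

The shape and the final value of $p$ are as required. We check the level.

The first part lies in $\xi\le jw+18\kappa$, $\eta\le(i+1)H-K$. It is at distance at least $K$ from the posts, and from the rows and blocks with first index greater than $i$. Block $(i,j)$ contributes at most $r$ by induction. Among the remaining walls, the pieces of rows and the blocks with column index at most $j$ have heights at most $r$. Those with column index $j+s$, $s\ge1$, have heights at most $r+(2s+1)\kappa$. Their distance from the trajectory is at least $(24s-18)\kappa\ge(2s+1)\kappa$.

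The second part lies in $iH+L_k+K\le\eta\le(i+1)H-K$. So only the two posts of index $i$ can be closer than $K$. Whenever its horizontal distance to one of them is less than $K$, its vertical distance to that post is $K-r$.

The third part is at distance at least $K$ from every wall. This proves (i).

*Proof of* (ii). If $r'\ge K$, then $\lambda_{k+1}(r'-r)\ge4K\ge\beta+c_\omega$, and (8) suffices.

Let $r'<K$, so that the arc avoids all wall points of height $K$. By (8), we may stop it when it first reaches $\eta=RH$. It starts in $\xi<12K$ and ends in $\xi>17K$. Choose times $t_1<t_2$ with $\xi(t_1)=12K$ and $\xi(t_2)=17K$. Between them the arc meets no row, so it stays in one strip $i'H<\eta<(i'+1)H$. The posts force
$$\eta(t_1)\ge\theta_{i'}+\tau_{i'}+K-r',\qquad\eta(t_2)\le\theta_{i'}-(K-r').$$
By (8), $p(t_2)\ge p(t_1)+\tau_{i'}+2(K-r')$. As $\lambda_{k+1}=\lambda_k+2$, it remains to prove
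$$p(t_1)+\tau_{i'}\ge p_0+\beta+c_{\bar\omega}+\tau_i-\lambda_k(r'-r).\tag{9}$$

Let $t_0$ be the last time before $t_1$ at which $\eta=i'H$, and let $j'$ be the column of $\xi(t_0)$. Then $j'\ge j$, and the height of row $i'$ gives $r'\ge2\kappa(i'+j')$. Recall that $p(t_1)\ge p_0$ and $\beta+c_{\bar\omega}\le4\kappa$. There are three cases.

- If $i'<i$, then $\tau_{i'}-\tau_i\ge4\kappa$, which gives (9).
- If $(i',j')=(i,j)$, consider the arc from $t_0$ until it first reaches $\eta=iH+L_k$, which happens before $t_1$. The induction hypothesis for block $(i,j)$, with the level $r'-2\kappa(i+j)$, gives (9).
- Otherwise $s=i'+j'-i-j\ge\max\{1,i'-i\}$. Then $r'-r\ge2\kappa s-\kappa/2\ge\kappa s$. Hence $\lambda_k(r'-r)\ge8\kappa s\ge4\kappa+\tau_i-\tau_{i'}$, and (9) follows. □

## 5.3 The lower bound

**Theorem 5.1** *For $m\ge2$ and small $\varepsilon$,*
$$B_\varepsilon(\mathcal S)\ge\varepsilon^{-(m+1)}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

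**Proof.** Put $K=K_k$, $\lambda=\lambda_k$, $N=60RK$ and $\eta=t-2\xi-3K$. Let
$$I=\mathcal W_k\times(\Pi\cap[0,N]^{m-1}),\qquad\Phi=p/\lambda+(\xi-18K)^+ .$$
Extend $b\in\{0,1\}^I$ by zero, and let $F_b$ be the positive part of the relief from Lemma 5.1. It is $2$-Lipschitz in $(t,x)$. It vanishes at $t=0$, where either $\xi\le-K$ or $\eta\le-K$. We thus have a test family.

We claim that, for $(\omega,\pi_0)\in I$,
$$V_b\big((q_\omega,\pi_0),r_\omega\big)=r_\omega+\frac{p_0+\beta+c_\omega}\lambda.\tag{10}$$

For the upper bound, use the control $(0,\beta,0)$ on $[0,1]$, during which $\eta\le-K$ and $F_b=0$. Then follow the trajectory in (i). At time $N$ it has $\eta\ge N-39K>L_k$, so its final cost is $(p_0+\beta+c_\omega)/\lambda$.

For the lower bound, take any trajectory. If $\xi(N)>24K$, its cost is at least $r_\omega+p_0/\lambda+6K$, which suffices. Otherwise $\eta(N)\ge N-51K>L_k$. Apply (ii) from its last visit to $\eta=0$, with $r'=\max\{r_\omega,\max F_b\}$. This shows that $r'+p(N)/\lambda$ is at least the right side of (10).

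Lemma 2.1 now gives
$$B_\varepsilon(\mathcal S)\ge R^{2k}(N/2)^{m-1}\qquad\text{for }\varepsilon\le\varepsilon_k:=\frac1{3\lambda N}.$$
Choose $R=2^k$. Then $\log_2N$ and $\log_2(1/\varepsilon_k)$ are both $k^2+O(k)$. For the largest $k$ with $\varepsilon\le\varepsilon_k$, we obtain
$$\log_2(1/\varepsilon)=k^2+O(k),\qquad\log_2B_\varepsilon(\mathcal S)\ge(m+1)k^2-O(k).$$
The theorem follows. □

# Conclusions

Under the hypotheses of [4], the auxiliary variable costs a full dimension of information, and no reformulation avoids this in the worst case. When the running cost does not involve the control, the exponent is unchanged for $m\ge2$, while for $m=1$ it drops to exactly $3/2$.

These estimates count transmitted bits, not arithmetic operations, and the examples use time dependent Lipschitz data. We have not determined whether the subpolynomial factor in Theorem 5.1 is necessary. The lower bounds for $\mathcal S$ are proved only for a single backward message.

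# References

[1] Abboud A., P. Gawrychowski, S. Mozes and O. Weimann, *Near-optimal compression for the planar graph metric*, arXiv:1703.04814 (2017).

[2] Alon N., Y. Matias and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. System Sci., **58**, 137-147 (1999).

[3] Ancona F., P. Cannarsa and K.T. Nguyen, *Quantitative compactness estimates for Hamilton-Jacobi equations*, arXiv:1403.4556 (2014).

[4] Aragone L.S., S.C. Di Marco and R.L.V. González, *Solution of a minimax problem with additive final cost*, Rapport de Recherche N°3394, INRIA (1998).

[5] Aragone L.S., S.C. Di Marco and R.L.V. González, *Numerical analysis of a minimax optimal control problem with an additive final cost*, Math. Models Methods Appl. Sci., **12** (2002).

[6] Aubin J.-P. and A. Cellina, *Differential inclusions*, Springer-Verlag, Berlin (1984).

[7] Banach S., *Sur les lignes rectifiables et les surfaces dont l'aire est finie*, Fund. Math., **7**, 225-236 (1925).

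[8] Barron E.N. and H. Ishii, *The Bellman equation for minimizing the maximum cost*, Nonlinear Anal., **13**, 1067-1090 (1989).

[9] Bianchini S., P. Dutta and K.T. Nguyen, *Metric entropy for Hamilton-Jacobi equation with uniformly directionally convex Hamiltonian*, arXiv:2012.10577 (2020).

[10] Bokanowski O., A. Picarelli and H. Zidani, *Dynamic programming and error estimates for stochastic control problems with maximum cost*, Appl. Math. Optim., **71**, 125-163 (2015).

[11] Di Marco S.C. and R.L.V. González, *Minimax optimal control problems. Numerical analysis of the finite horizon case*, ESAIM: M2AN, **33**, 23-54 (1999).

[12] Gavoille C., D. Peleg, S. Pérennes and R. Raz, *Distance labeling in graphs*, J. Algorithms, **53**, 85-112 (2004).

[13] Jones M. and M.M. Peet, *Extensions of the dynamic programming framework: battery scheduling, demand charges, and renewable integration*, arXiv:1812.00792 (2018).

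[14] Jones M. and M.M. Peet, *A generalization of Bellman's equation with application to path planning, obstacle avoidance and invariant set estimation*, arXiv:2006.08175 (2020).

[15] Kalyanasundaram B. and G. Schnitger, *The probabilistic communication complexity of set intersection*, SIAM J. Discrete Math., **5**, 545-557 (1992).

[16] Kolmogorov A.N. and V.M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, **14, 2**, 3-86 (1959).

[17] Razborov A.A., *On the distributional complexity of disjointness*, Theoret. Comput. Sci., **106**, 385-390 (1992).
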